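# A Square-Root Law for Optimal Subsampling in Softmax Regression with Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling probabilities for softmax regression can be made independent of the model constraint by optimizing a prediction error. We determine how small this error can be, and how a subsample of size $n$ from $N$ observations should be divided among the categories. With $d$ covariates, the governing quantity is $(d/n)(\sum_k\sqrt{G_k})^2$, where $G_k$ is the average conditional variance of the indicator of category $k$. For a correct model with finitely many categories, explicit probabilities that involve no matrix attain this order in the first-order Kullback–Leibler risk, apart from the full data error. If each category has log-concave covariates, and neither the sampling fraction nor any confusion rate is exponentially small in $\sqrt d$, the information bound of every Poisson subsampling design is at least of the same order. We then give a one-pass algorithm that needs no pilot estimator, with a finite-sample guarantee for arbitrary covariate distributions, unbounded coefficients and up to infinitely many categories. For $d\ge3$ and given bounds on the category frequencies, it is minimax up to a factor of order $\ln^3N$ among adaptive procedures that read only the responses they retain. For frequencies $k^{-\alpha}$, $\alpha>1$, the minimax error decays with exponent $\min(\alpha-1,1)$ in $n$, up to logarithms, until the full data rate is reached. Uniform subsampling and resampling by category alone cannot exceed the exponent $1-1/\alpha$.

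*Keywords:* Imbalanced categories, Mean squared prediction error, Minimax rate, Optimal subsampling, Softmax regression.

## 1. Introduction

Large classification datasets often have many categories of very unequal sizes. When only a subsample can be analyzed, one must decide how much of it each category receives. Yao, Zou and Wang [1] observed that the optimal subsampling probabilities of [2] settle this in a way that depends on an arbitrary identifiability constraint. They removed the dependence by minimizing the asymptotic mean squared prediction error. Their probabilities require a pilot estimate of all coefficients and the inverse of the information matrix, and their theory keeps the model fixed as the subsample grows. It does not say what error is achievable, how the categories should be represented, or what to do when there are too many categories for a pilot to cover. This paper addresses these three questions.

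Optimal subsampling with inverse probability weights was developed for logistic regression in [3]. Invariant criteria for general models were studied in [4], and a test loss criterion for softmax regression in [5]. Local case-control sampling [6] and local uncertainty sampling [7] keep the observations whose responses surprise a pilot model. Conditional likelihood improves on weighting [8], and binary rare events were treated in [9]. The main guarantees in these works are asymptotic, for a fixed number of categories. In practice, categories are often resampled according to the square roots of their frequencies [10, 11]. Learning curves under power-law frequencies were derived for a memorization model in [12], and scaling laws for stochastic gradient descent in softmax regression in [13]. That data selection can improve a scaling law was argued for the perceptron in [14]. We are not aware of earlier minimax rates for subsampling with many unequal categories.

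Let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(\mathbf x,y)$, where $\mathbf x\in\mathbb R^d$ and $y\in\{0,1,\dots,K\}$. Write $p_k(\mathbf x)=\Pr(y=k\mid\mathbf x)$ and $\boldsymbol p=(p_0,\dots,p_K)^\top$. The softmax model is
$$
p_k(\mathbf x)=p_k(\mathbf x,\boldsymbol\beta)=\frac{\exp(\mathbf x^\top\boldsymbol\beta_k)}{\sum_l\exp(\mathbf x^\top\boldsymbol\beta_l)}. \tag{1}
$$
Define the frequency and the *confusion mass* of category $k$ by
$$
f_k=\Pr(y=k),\qquad G_k=\mathbb E[p_k(\mathbf x)\{1-p_k(\mathbf x)\}]\le f_k .
$$
For a set $J$ of categories let $S_J=\sum_{k\in J}\sqrt{G_k}$, and let $S$ be the sum over all categories. None of these quantities depends on a model constraint.

Uniform subsampling has first-order risk $Kd/n$ in the sense of Section 2. The *square-root law* is that a good design replaces $K$ by $S^2$, which may stay bounded as $K\to\infty$. If the categories were separate estimation problems, this would be Neyman allocation [15]. They are not separate, and the information matrix that couples them can be arbitrarily ill conditioned. The observation behind our upper bounds is that comparisons among any $j$ categories involve at most $jd$ parameters. Applying this count to nested sets of categories removes the conditioning from the problem.

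Section 2 proves the law to first order. Section 3 gives the finite-sample minimax rate up to logarithms, and Section 4 gives the algorithm that attains it. Section 5 works out power-law frequencies. Assumptions and proofs are in the appendix.

Throughout, $1\le n\le N$, $N\ge2$, $L=\lceil\ln N\rceil$ and $\sigma(t)=1/(1+e^{-t})$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. We write $\mathbf e_k$ for a coordinate vector, $(\cdot)^+$ for the Moore–Penrose inverse and $\preceq$ for the Loewner order.

## 2. Square-Root Subsampling Probabilities

In this section $K$ is finite and (1) holds. Each observation is retained independently with probability $\pi(\mathbf x,y)$. Put
$$
\mathbf g=\{\mathbf e_y-\boldsymbol p(\mathbf x)\}\otimes\mathbf x,\qquad \mathbf M=\mathbb E(\mathbf g\mathbf g^\top),\qquad \mathbf D_\pi=\mathbb E(\mathbf g\mathbf g^\top/\pi).
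$$
The inverse probability weighted estimator has the sandwich covariance $\mathbf M^+\mathbf D_\pi\mathbf M^+/N$. A small coefficient error $\boldsymbol\delta$ produces an average Kullback–Leibler divergence of about $\boldsymbol\delta^\top\mathbf M\boldsymbol\delta/2$. We therefore define the first-order risk
$$
\mathcal R_{\rm w}(\pi)=\operatorname{tr}(\mathbf M^+\mathbf D_\pi)/N .
$$
The eigenvalues of $\operatorname{diag}(\boldsymbol p)-\boldsymbol p\boldsymbol p^\top$ are at most $1/2$, so the first-order mean squared prediction error is at most $\mathcal R_{\rm w}(\pi)/2$.

**Theorem 1.** *Under Assumption 1 in Appendix A (a correct model and a finite, nonsingular second moment of $\mathbf x$), the probabilities*
$$
\pi^{\rm sq}(\mathbf x,y)=\min\Big\{1,\ \frac{n}{2NS}\sum_{l\ne y}\frac{p_l(\mathbf x)}{\sqrt{\min(G_y,G_l)}}\Big\} \tag{2}
$$
*give an expected subsample size of at most $n$, and*
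$$
\mathcal R_{\rm w}(\pi^{\rm sq})\le\frac{Kd}{N}+\frac{4dS^2}{n}.
$$

The term $Kd/N$ is the risk of the full data estimator. It drops out if the error is measured from the full data fit, as in [1]. Given the coefficients, the empirical version of (2) takes $O(NKd)$ operations.

### 2.1. Optimality for Log-Concave Categories

Weighting is not efficient, so a lower bound should allow other estimators. For a fixed function $\pi$, let $\mathbf I_\pi$ be the Fisher information of one observation when $\mathbf x$ is always seen and $y$ is seen only if the observation is retained. Define
$$
\mathcal R_{\rm e}(\pi)=\operatorname{tr}(\mathbf M\mathbf I_\pi^+)/N,
$$
with the value $\infty$ if $\mathbf I_\pi$ has smaller rank than $\mathbf M$. This is the information bound for regular estimators, including those that use the discarded covariates. In particular, $\mathcal R_{\rm e}(\pi)\le\mathcal R_{\rm w}(\pi)$ for positive $\pi$.

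**Theorem 2.** *Suppose that Assumptions 1 and 2 in Appendix A hold. Thus the model has an intercept, the other covariates are log-concave within each category, and $n/N$ and all $G_k/f_k$ are at least $e^{-\kappa\sqrt d}$. Then every $\pi$ with $\mathbb E\pi\le n/N$ satisfies*
$$
\mathcal R_{\rm e}(\pi)\ge c_\kappa\Big(\frac{Kd}{N}+\frac{dS^2}{n}\Big),
$$
*where $c_\kappa>0$ depends only on $\kappa$.*

Hence (2) is optimal for each such distribution, up to a factor depending only on $\kappa$.

### 2.2. Comparison with Other Subsampling Probabilities

If the truncation in (2) is inactive, category $k$ receives at least $n\sqrt{G_k}/(2S)$ observations in expectation. This allocation differs in general from both proportional and equal allocation.

Uniform subsampling has $\mathcal R_{\rm w}=Kd/n$, while $S^2\le(K+1)\sum_kG_k$. There are two sources of gain. The sum $\sum_kG_k$ is small when responses are predictable, which is the gain exploited in [6, 7]. The Cauchy–Schwarz inequality is loose when categories are unequal, and this gain persists when responses are noisy. For example, $G_k\asymp(k+1)^{-2}$ gives $S^2\asymp\ln^2(K+1)$.

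## 3. Minimax Mean Squared Prediction Error

First-order formulas say little when some categories are barely represented, and (2) depends on the unknown coefficients. We now turn to finite samples and allow $K=\infty$. The full data estimator need not exist, so a predictor $\hat{\boldsymbol p}$, whose values are probability vectors, is compared with the truth:
$$
\mathrm{MSPE}(\hat{\boldsymbol p})=\mathbb E_{\mathbf x}\|\hat{\boldsymbol p}-\boldsymbol p\|^2,\qquad H(\hat{\boldsymbol p})=\mathbb E_{\mathbf x}\sum_k(\sqrt{\hat p_k}-\sqrt{p_k})^2 .
$$
Note that $\mathrm{MSPE}\le4H$.

A *subsampling procedure* sees all $N$ covariates and makes finitely many inquiries. An inquiry consists of an index $i$ and a set $A$ of categories. If $y_i\in A$, observation $i$ is retained and $y_i$ is revealed. Otherwise the procedure learns only that $y_i\notin A$. Inquiries may be randomized, may depend on all earlier answers, and may revisit an observation. The procedure then outputs any predictor. It has *budget* $n$ if it retains at most $n$ distinct observations in expectation, under every distribution considered.

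This covers Poisson subsampling with response-dependent probabilities, any number of pilot stages and any estimator. It excludes methods that aggregate the discarded responses, such as computing a full data gradient.

Let $\gamma_1\ge\gamma_2\ge\dots>0$ satisfy $\sum_{k=1}^K\gamma_k\le1/4$. Let $\mathcal P(\gamma)$ contain all distributions that satisfy (1) and have $f_k\le\gamma_k$ for $k\ge1$. The covariate distribution and the coefficients are otherwise arbitrary. Define
$$
\Psi_n=\inf_{j\ge0}\Big\{\sum_{k>j}\gamma_k+\frac dn\Big(\sum_{k=1}^j\sqrt{\gamma_k}\Big)^2\Big\},\qquad \Phi_n=\sum_{k\ge1}\min\Big(\gamma_k,\frac dn\Big).
$$

**Theorem 3.** *If $d\ge3$, then*
$$
c(\Psi_n+\Phi_N)\le\inf\sup_{\mathcal P(\gamma)}\mathbb E\,\mathrm{MSPE}(\hat{\boldsymbol p})\le CL^3(\Psi_n+\Phi_N),
$$
*where the infimum is over subsampling procedures with budget $n$. The same bounds hold for $H$.*

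The term $\Psi_n$ corresponds to giving up the rarest categories and applying the square-root law to the rest. The Cauchy–Schwarz inequality gives $\Psi_n\le\Phi_n$, so $\Phi_N$ is the full data rate up to logarithms. Resampling by category alone cannot attain $\Psi_n$ in general.

**Theorem 4.** *Let $d\ge3$. Suppose that observations are retained independently with fixed probabilities depending only on their categories, that the budget is $n$, and that $\hat{\boldsymbol p}$ uses only the retained observations. Then $\sup_{\mathcal P(\gamma)}\mathbb E\,\mathrm{MSPE}(\hat{\boldsymbol p})\ge c\,\Phi_n$.*

This applies to uniform subsampling, to case-control sampling and to resampling by the square root of the frequency. In the worst case, none of them improves on the rate of a dataset of size $n$ by more than logarithmic factors.

## 4. Implementation without a Pilot Estimator

The algorithm compares each response with a competitor simulated from the current predictor. It fits a binary logistic regression to a subsample of the disagreements and makes a bounded correction to the predictor. For a sufficiently small absolute constant $c_0$, set
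$$
R=128L^2,\quad B=\Big\lfloor\frac N{2R+1}\Big\rfloor,\quad n_0=\frac n{4R},\quad m=\Big\lfloor\frac{c_0n}{dL^3}\Big\rfloor,\quad N_0=\Big\lfloor\frac{c_0N}{dL^3}\Big\rfloor .
$$
The data are read in consecutive blocks of size $B$.

---

**Algorithm 1** Sequential Square-Root Subsampling

(i) Among the first $N_0$ observations of the first block, retain the first occurrence of each category, stopping if $2m$ categories have been found. Let $T$ be the set of categories found, and let $\boldsymbol q^1(\mathbf x)$ be uniform on $T$.

(ii) For $r=1,\dots,R$, write $\boldsymbol q=\boldsymbol q^r$ and take two new blocks. For each observation draw $\tilde y\sim\boldsymbol q(\mathbf x)$. If $y\in T$ and $y\ne\tilde y$, call the observation a *comparison* involving $y$ and $\tilde y$.

- (a) In the first block, retain the first two comparisons involving each $k\in T$. Let $\tau_k$ be the position in the block of the second one, or $B$ if there is none. Put
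$$
b_k=\max\Big\{1,\ \frac B{n_0}\tau_k^{-1/2}\sum_{l\in T}\tau_l^{-1/2}\Big\},\qquad b_{kl}=\min(b_k,b_l).
$$
- (b) In the second block, retain each comparison with probability $1/b_{y\tilde y}$.
- (c) Let $\eta_{kl}(\mathbf x,\boldsymbol\beta)=\mathbf x^\top(\boldsymbol\beta_k-\boldsymbol\beta_l)-\ln\{q_k(\mathbf x)/q_l(\mathbf x)\}$. Choose any $\hat{\boldsymbol\beta}$ that comes within 1 of the supremum of the concave function
$$
\sum_{i\text{ retained in (b)}}b_{y_i\tilde y_i}\ln\sigma\{\eta_{y_i\tilde y_i}(\mathbf x_i,\boldsymbol\beta)\}.
$$
- (d) With $\hat u_{kl}(\mathbf x)=2\sigma\{\eta_{kl}(\mathbf x,\hat{\boldsymbol\beta})\}-1$, set
$$
q_k^{r+1}=\Big(1-\frac1N\Big)q_k\Big(1+\frac12\sum_{l\in T}q_l\hat u_{kl}\Big)+\frac1{N|T|},\qquad k\in T .
$$

(iii) Output $\hat{\boldsymbol p}=(2/R)\sum_{r=R/2+1}^R\boldsymbol q^r$, extended by zero outside $T$.

---

Since $\hat u_{kl}=-\hat u_{lk}$, step (d) produces a probability vector. Only differences of coefficients appear, so no model constraint is needed. The guarantee does not require (1) to hold. Let $\mathcal A=\inf_{\boldsymbol\beta}\mathbb E\,\mathrm{KL}\{\boldsymbol p(\mathbf x)\,\|\,\boldsymbol p(\mathbf x,\boldsymbol\beta)\}$, which is zero under (1).

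**Theorem 5.** *Suppose that $n\ge dL^3/c_0$. For every distribution of $(\mathbf x,y)$ and every $K\le\infty$, Algorithm 1 is a subsampling procedure with budget $n$, and*
$$
\mathbb E H(\hat{\boldsymbol p})\le C\mathcal A+C\inf_{|J|\le m}\Big\{\Pr(y\notin J)+dL^3\Big(\frac{S_J^2}{n}+\frac{|J|}{N}\Big)\Big\}. \tag{3}
$$

If (1) holds and $K+1\le m$, the right side is at most $CL^3(dS^2/n+Kd/N)$. Thus the order in Theorem 1 is attained in finite samples up to $L^3$, with no condition on moments, coefficients or the smallest frequency.

**Remark 1.** The algorithm makes one pass and does not know the $f_k$ or the $G_k$. Evaluating the predictor takes $O\{R|T|(d+|T|)\}$ operations per observation, and each term in step (c) involves only $2d$ coefficients. The output is generally not of the form (1). The constants are chosen for the proof and are too conservative for direct use. We do not know whether the factor $L^3$ can be removed.

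**Remark 2.** Several ingredients are borrowed. Conditioning on sampled alternatives is due to [16], and competitors drawn from an auxiliary model appear in [17, 18]. Correcting a density by successive classifiers is the idea of boosted density estimation [19, 20], and boosting by filtering a stream appears in [21]. Step (a) is inverse sampling [22].

## 5. Example: Power-Law Frequencies

Let $K=\infty$, $\gamma_k\asymp k^{-\alpha}$ with $\alpha>1$, and $n\ge d\ge3$. Comparing sums with integrals gives the following orders, with constants depending on $\gamma$.

| | Resampling by category, $\Phi_n$ | Optimal subsampling, $\Psi_n$ |
|---|---|---|
| $1<\alpha<2$ | $(d/n)^{1-1/\alpha}$ | $(d/n)^{\alpha-1}$ |
| $\alpha=2$ | $(d/n)^{1/2}$ | $(d/n)\ln^2(en/d)$ |
| $\alpha>2$ | $(d/n)^{1-1/\alpha}$ | $d/n$ |

Up to logarithmic factors, Theorem 3 shows that a subsample of size
$$
n\approx d\,(N/d)^{\max(1/\alpha,\,1-1/\alpha)}
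$$
is necessary and sufficient for the full data minimax rate. For $\alpha=2$ this is $\sqrt{Nd}$. By Theorem 4, resampling by category needs $n$ of order $N$, again up to logarithms.

## Appendix A. Assumptions and Theoretical Proofs

### Assumptions

These are used only in Theorems 1 and 2.

**Assumption 1.** Model (1) holds with $1\le K<\infty$, and $\mathbb E(\mathbf x\mathbf x^\top)$ is finite and positive definite.

**Assumption 2.** We have $d\ge2$ and $\mathbf x=(1,\mathbf z^\top)^\top$, and $\mathbf z$ has a log-concave density given $y=k$ for every $k$. For some $\kappa\ge1$, both $n/N$ and $\min_kG_k/f_k$ are at least $e^{-\kappa\sqrt d}$.

The log-concavity condition holds for Gaussian categories with a common covariance. It also holds whenever $\mathbf z$ has a log-concave marginal density, because each $p_k$ is log-concave.

### Proof of Theorem 1

In this proof let $b_{kl}=\min(\sqrt{G_k},\sqrt{G_l})$ and $a_k=\sum_{l\ne k}p_l/b_{kl}$. Since $\sum_{l\ne k}\mathbb E(p_kp_l)=G_k$,
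$$
\mathbb Ea_y\le\sum_k\sum_{l\ne k}\mathbb E(p_kp_l)(G_k^{-1/2}+G_l^{-1/2})=2S .
$$
This proves the bound on the subsample size.

For $\boldsymbol\delta\in\mathbb R^{(K+1)d}$ put $v_k=\mathbf x^\top\boldsymbol\delta_k$ and $\bar v=\sum_kp_kv_k$, so that $\mathbf g^\top\boldsymbol\delta=v_y-\bar v$. Define symmetric matrices $\mathbf E_{kl}$ by $\boldsymbol\delta^\top\mathbf E_{kl}\boldsymbol\delta=\mathbb E\{p_kp_l(v_k-v_l)^2\}$. Then $\mathbf M=\sum_{k<l}\mathbf E_{kl}$, and $\mathbf M$ has rank $Kd$. By the Cauchy–Schwarz inequality,
$$
(v_k-\bar v)^2=\Big\{\sum_{l\ne k}p_l(v_k-v_l)\Big\}^2\le a_k\sum_{l\ne k}p_lb_{kl}(v_k-v_l)^2 .
$$
Together with $1/\pi^{\rm sq}\le1+2NS/(na_y)$, this gives
$$
\mathbf D_{\pi^{\rm sq}}\preceq\mathbf M+\frac{4NS}n\sum_{k<l}b_{kl}\mathbf E_{kl}. \tag{A.1}
$$

For a set $U$ of categories, let $\mathbf M_U$ be the sum of $\mathbf E_{kl}$ over pairs in $U$. It satisfies $\mathbf 0\preceq\mathbf M_U\preceq\mathbf M$ and has rank at most $d|U|$. Hence $\operatorname{tr}(\mathbf M^+\mathbf M_U)\le d|U|$. With $U_t=\{k:\sqrt{G_k}>t\}$,
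$$
\operatorname{tr}\Big(\mathbf M^+\sum_{k<l}b_{kl}\mathbf E_{kl}\Big)=\int_0^\infty\operatorname{tr}(\mathbf M^+\mathbf M_{U_t})\,dt\le d\int_0^\infty|U_t|\,dt=dS .
$$
Combining this with (A.1) completes the proof. □

### Proof of Theorem 2

We use two theorems of Paouris [23, 24]. If $\mathbf w$ is isotropic and log-concave in $\mathbb R^r$, then
$$
\Pr(\|\mathbf w\|\ge Ct\sqrt r)\le e^{-t\sqrt r}\quad(t\ge1),\qquad \Pr(\|\mathbf w\|\le\epsilon\sqrt r)\le\epsilon^{c\sqrt r}\quad(0<\epsilon<c). \tag{A.2}
$$

The score of what is observed is the conditional expectation of $\mathbf g$, so $\mathbf I_\pi\preceq\mathbf M$. We may assume that the two matrices have the same range. Then $\operatorname{tr}(\mathbf M\mathbf I_\pi^+)\ge Kd$. It remains to prove $\operatorname{tr}(\mathbf M\mathbf I_\pi^+)\ge c_\kappa dS^2/\rho$, where $\rho=n/N$.

Write $\pi_k=\pi(\mathbf x,k)$ and $a=\sum_kp_k\pi_k$. Given $\mathbf x$, and with $v_k$ as in the previous proof, the information in direction $\boldsymbol\delta$ is
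$$
\sum_kp_k\pi_k(v_k-\bar v)^2+\frac{\{\sum_kp_k\pi_k(v_k-\bar v)\}^2}{1-a},
$$
where the second term is absent if $a=1$. If $a\le1/2$, the second term is at most the first, and the total is at most $4\sum_kp_k(\pi_k+a)v_k^2$. If $a>1/2$, the same bound holds because the total is at most $\sum_kp_kv_k^2$.

Put $\iota_k=4p_k(\pi_k+a+\rho)$ and $\mathbf Q_k=\mathbb E(\iota_k\mathbf x\mathbf x^\top)$, which is positive definite. We have shown that $\mathbf I_\pi\preceq\mathbf Q=\operatorname{diag}(\mathbf Q_0,\dots,\mathbf Q_K)$. Also $\iota_k\le12p_k$ and $\sum_k\mathbb E\iota_k\le12\rho$. For $\mathbf h$ in the range of $\mathbf I_\pi$,
$$
\mathbf h^\top\mathbf I_\pi^+\mathbf h=\sup_{\boldsymbol\delta}(2\mathbf h^\top\boldsymbol\delta-\boldsymbol\delta^\top\mathbf I_\pi\boldsymbol\delta)\ge\mathbf h^\top\mathbf Q^{-1}\mathbf h .
$$
The diagonal blocks of $\mathbf M$ are $\mathbf M_k=\mathbb E\{p_k(1-p_k)\mathbf x\mathbf x^\top\}$. Therefore
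$$
\operatorname{tr}(\mathbf M\mathbf I_\pi^+)\ge\sum_k\operatorname{tr}(\mathbf M_k\mathbf Q_k^{-1}). \tag{A.3}
$$

Each summand is invariant under invertible affine transformations of $\mathbf z$. To bound the $k$-th, assume that $\mathbf z$ is isotropic given $y=k$. Integrating the first inequality in (A.2) gives a constant $C_\kappa$ with
$$
\mathbb E\big(\|\mathbf x\|^2\,1\{\|\mathbf x\|^2>C_\kappa d\}\mid y=k\big)\le C_\kappa d\,e^{-\kappa\sqrt d}\le C_\kappa d\rho .
$$
It follows that $\operatorname{tr}\mathbf Q_k\le C_\kappa d(\mathbb E\iota_k+12f_k\rho)$.

Let $\nu$ have density $p_k(1-p_k)/G_k$ with respect to the marginal law of $\mathbf z$. Its density with respect to the law of $\mathbf z$ given $y=k$ is at most $f_k/G_k\le e^{\kappa\sqrt d}$. Let $r=\lceil(d-1)/2\rceil$, and let $\mathbf P$ project onto eigenvectors of the $r$ smallest eigenvalues of $\mathbb E_\nu(\mathbf z\mathbf z^\top)$. Given $y=k$, the vector $\mathbf P\mathbf z$ is isotropic and log-concave in dimension $r\ge d/4$. By (A.2), there is $\epsilon>0$ depending only on $\kappa$ such that $\nu(\|\mathbf P\mathbf z\|\le\epsilon\sqrt r)\le1/2$.

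The $r$-th smallest eigenvalue is thus at least $\epsilon^2/2$. By interlacing, at least $d-r\ge d/2$ eigenvalues of $\mathbf M_k$ are at least $\epsilon^2G_k/2$. The Cauchy–Schwarz inequality gives
$$
\operatorname{tr}(\mathbf M_k\mathbf Q_k^{-1})\ge\frac{(\operatorname{tr}\mathbf M_k^{1/2})^2}{\operatorname{tr}\mathbf Q_k}\ge\frac{c_\kappa dG_k}{\mathbb E\iota_k+12f_k\rho}.
$$
The last denominators sum to at most $24\rho$. Another application of the Cauchy–Schwarz inequality bounds (A.3) below by $c_\kappa dS^2/(24\rho)$. □

### Proof of Theorem 3

Write $t_j=\sum_{k>j}\gamma_k$ and $\Gamma_j=\sum_{k=1}^j\sqrt{\gamma_k}$. Note that $t_0\le t_j+\Gamma_j^2$ for every $j$.

*Upper bound.* The constant predictor $\mathbf e_0$ has $H\le2t_0$. This suffices if $m=0$, since then $t_0\le CL^3\Psi_n$. It also suffices if $\gamma_1<d/N$, since then $t_0=\Phi_N$.

Otherwise we apply Theorem 5, which is proved below. Fix $j$, let $j'\ge1$ be the number of $k$ with $\gamma_k\ge d/N$, and take $J=\{0,\dots,i\}$ with $i=\min(j,j',m-1)$. If $m\le j$, then $\sum_{k=m}^j\gamma_k\le\sqrt{\gamma_m}\,\Gamma_j\le\Gamma_j^2/m$. So in all cases
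$$
\Pr(y\notin J)\le t_i\le t_j+\Phi_N+\Gamma_j^2/m .
$$
Since $G_0\le t_0\le t_i+\Gamma_i^2$, we have $S_J^2\le2t_i+4\Gamma_j^2$. Also $d|J|/N\le2\Phi_N$, $dL^3/n\le c_0$ and $1/m\le CdL^3/n$. Substitute these in (3) and take the infimum over $j$.

*Construction for the lower bound.* Let $d'=d-2$. For each *cell* $e=(k,j)$ with $k\ge1$ and $1\le j\le d'$, put
$$
\mathbf x_e=(\mathbf e_j^\top,k,k^2)^\top,\qquad \mu_e=\gamma_k/(2d').
$$
Also put $\mathbf x_\circ=(\mathbf e_1^\top,0,0)^\top$. Take $\boldsymbol\beta_0=\mathbf 0$. For bounded numbers $\theta_{kj}$, choose $\boldsymbol\beta_k$ so that its inner product with $(\mathbf e_j^\top,t,t^2)^\top$ is $\theta_{kj}-\lambda_k(t-k)^2$.

For any $\epsilon>0$, a large $\lambda_k$ makes $p_k\le\epsilon\gamma_k$ at all these points other than the cells of category $k$. As $\epsilon\to0$ we obtain a limiting model in which $y=0$ at $\mathbf x_\circ$, while at $\mathbf x_e$ the response is $k$ with probability $\sigma(\theta_{kj})$ and $0$ otherwise. If the limit has $f_k\le3\gamma_k/4$ for all $k\ge1$, the approximating models belong to $\mathcal P(\gamma)$ for small $\epsilon$. The data laws converge in total variation, $\boldsymbol p$ converges uniformly, and the loss and the subsample size are bounded. Hence budget and risk bounds pass to the limit, and we may work with limiting models.

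Give $\mathbf x_e$ mass $\mu_e$ and give the remaining mass to $\mathbf x_\circ$. Let $p_k(\mathbf x_e)=1/2+\omega_e\delta_e$, where $0<\delta_e\le1/4$ and the $\omega_e$ are independent uniform signs.

*Information in the answers.* Call an observation in cell $e=(k,j)$ *examined* once it is the subject of an inquiry whose set contains $0$ or $k$. Earlier inquiries about it carry no information. The first such inquiry determines its response, and retains it with conditional probability at least $1/4$. Let $N_e$ count the examined observations in cell $e$, and let $n_e$ be its expectation, averaged over $\omega$. Then
$$
\sum_en_e\le4n,\qquad n_e\le N\mu_e .
$$

We follow Assouad's method [25]. The divergence between Bernoulli laws with means $1/2\pm\delta_e$ is at most $16\delta_e^2$. By the chain rule, the divergence between the laws of the transcript under $\omega$ and under $\omega$ with $\omega_e$ reversed is at most $16\delta_e^2\mathbb E_\omega N_e$. By Pinsker's inequality, their total variation distance satisfies
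$$
\mathrm{TV}\le(8\delta_e^2\mathbb E_\omega N_e)^{1/2}\le(1+8\delta_e^2\mathbb E_\omega N_e)/2 .
$$
The mean squared error of $\hat p_k(\mathbf x_e)$, averaged over these two laws, is at least $\delta_e^2(1-\mathrm{TV})$. Consequently the risk averaged over $\omega$ is at least
$$
\frac12\sum_e\mu_e\delta_e^2(1-8\delta_e^2n_e). \tag{A.4}
$$

*Choice of $\delta_e$.* Taking $\delta_e^2=\min\{1,1/(N\mu_e)\}/16$ bounds (A.4) below by $\sum_e\min(\mu_e,1/N)/64\ge c\,\Phi_N$.

Next let $F(s)=\sum_e\min(\mu_e,s\sqrt{\mu_e})$. The continuous function $F(s)/s^2$ tends to $\infty$ at zero and to $0$ at infinity, so some $s>0$ has $F(s)=4ns^2$. Take $\delta_e^2=\min(1,s/\sqrt{\mu_e})/16$. Then $\mu_e\delta_e^4\le s^2/256$, and (A.4) is at least
$$
\{F(s)-2ns^2\}/32=F(s)/64 .
$$
If $j$ is the number of categories with $\gamma_k>2d's^2$, then $F(s)=t_j/2+s\sqrt{d'/2}\,\Gamma_j$. The equation for $s$ gives $s\ge\sqrt{d'/2}\,\Gamma_j/(4n)$. Hence
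$$
F(s)\ge\frac{t_j}2+\frac{d'\Gamma_j^2}{8n}\ge\frac{\Psi_n}{24}.
$$
Finally, $\mathrm{MSPE}\le4H$ transfers the upper bound to $\mathrm{MSPE}$ and the lower bound to $H$. □

### Proof of Theorem 4

Use the same cells and the same limiting argument. For $e=(k,j)$, give $(\mathbf x_e,k)$ mass $\mu_e$ and $(\mathbf x_e,0)$ mass $\mu_e(1+\omega_e\delta_e)$, where $\delta_e^2=\min\{1,1/(n\mu_e)\}/16$. The remaining mass, which is at least $1/2$, goes to $(\mathbf x_\circ,0)$. The category frequencies do not depend on $\omega$, so neither does the probability of discarding an observation. Since $f_0\ge1/2$, the retention probability $a_0$ of category $0$ is at most $2n/N$.

Reversing $\omega_e$ moves mass $2a_0\mu_e\delta_e$ between the retained outcomes $(\mathbf x_e,0)$ and $(\mathbf x_\circ,0)$. As $\mu_e\le1/8$, the chi-square divergence for one observation is at most
$$
4a_0\mu_e^2\delta_e^2\{4/(3\mu_e)+2\}\le8a_0\mu_e\delta_e^2 .
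$$
The Kullback–Leibler divergence for the whole subsample is thus at most $16n\mu_e\delta_e^2\le1$, and $\mathrm{TV}\le2^{-1/2}$. The two values $1/(2\pm\delta_e)$ of $p_k(\mathbf x_e)$ differ by at least $\delta_e/2$, and $\mathbf x_e$ has mass at least $\mu_e$. The two-point bound used for (A.4) gives an average risk of at least $c\sum_e\mu_e\delta_e^2\ge c\,\Phi_n$. □

### Proof of Theorem 5

We start with a likelihood inequality. It combines the standard square-root likelihood ratio argument [26] with offset symmetrization [27].

**Lemma 1.** *Let $(\zeta_i,o_i)$, $i\le B$, be independent copies of $(\zeta,o)$, where $o\in\{0,1\}$ and $\Pr(o=1\mid\zeta)=\sigma_*(\zeta)$. For fixed functions $\chi$, $h_0$ and $\mathbf h$, with $\chi(\zeta)\in\{0,1\}$, let $\sigma_\theta(\zeta)=\sigma\{h_0(\zeta)+\theta^\top\mathbf h(\zeta)\}$, $\theta\in\mathbb R^D$. Let $\ell(\theta)$ be the Bernoulli log-likelihood ratio of $\sigma_\theta$ to $\sigma_*$, summed over the $i$ with $\chi(\zeta_i)=1$. Then*
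$$
\mathbb E\sup_\theta\Big[\ell(\theta)+\frac B{16}\mathbb E_\zeta\{\chi(\sigma_\theta-\sigma_*)^2\}\Big]\le3D\ln(2B^2+1)+2 .
$$

*Proof.* By continuity we may restrict to rational $\theta$. Put $s_\theta=\lceil B\sigma_\theta\rceil/B$ and $F_\theta=\chi(s_\theta-\sigma_*)^2\in[0,1]$. On any $2B$ points, the values of $s_\theta$ are determined by which of at most $2B^2$ affine functions of $\theta$ are positive. By Sauer's lemma there are at most $\mathcal N=(2B^2+1)^D$ vectors of values.

Put $s^+(1)=s_\theta$ and $s^+(0)=1-s_\theta+1/B$. These dominate the two probabilities under $\sigma_\theta$. Write $P_*(o)$ for the true conditional probability of $o$. Then
$$
\mathbb E\big\{\sqrt{s^+(o)/P_*(o)}\mid\zeta\big\}=1+\frac1{2B}-\frac12\sum_o\big\{\sqrt{s^+(o)}-\sqrt{P_*(o)}\big\}^2\le\exp\Big\{\frac1{2B}-\frac{(s_\theta-\sigma_*)^2}8\Big\}.
$$
Condition on the $\zeta_i$, multiply over the $i$ with $\chi(\zeta_i)=1$, and sum over the at most $\mathcal N$ vectors. Jensen's inequality gives
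$$
\mathbb E\sup_\theta\Big\{\ell(\theta)+\frac14\sum_iF_\theta(\zeta_i)\Big\}\le2\ln\mathcal N+1. \tag{A.5}
$$

Take an independent sample $\zeta_i'$, and abbreviate $F_i=F_\theta(\zeta_i)$ and $F_i'=F_\theta(\zeta_i')$. Randomly exchanging $\zeta_i$ and $\zeta_i'$ turns $F_i'-2F_i$ into
$$
X_i=\tfrac32\varepsilon_i(F_i'-F_i)-\tfrac12(F_i'+F_i),
$$
with independent uniform signs $\varepsilon_i$. Since $(F_i'-F_i)^2\le F_i'+F_i$, we have $\mathbb E_\varepsilon\exp(4X_i/9)\le1$. The same maximal inequality gives
$$
\mathbb E\sup_\theta\Big\{B\,\mathbb E_\zeta F_\theta-2\sum_iF_\theta(\zeta_i)\Big\}\le\tfrac94\ln\mathcal N. \tag{A.6}
$$
Add one eighth of (A.6) to (A.5), and use $\chi(\sigma_\theta-\sigma_*)^2\le2F_\theta+2/B^2$. □

We now prove the theorem, assuming $\mathcal A<\infty$ for the error bound. Each retention decision is an inquiry, because $\tilde y$ and the sampling randomness can be drawn before looking at $y$. For small $c_0$, the condition $n\ge dL^3/c_0$ ensures
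$$
1\le m\le N_0\le B,\qquad B\ge cN/L^2,\qquad 2m\le n_0,\qquad 2m+4mR\le n/2 .
$$

In Steps 1–3, fix a round and condition on everything before it. Category indices range over $T$. For $k\ne l$ define
$$
w_{kl}=p_kq_l+p_lq_k,\qquad u_{kl}=\frac{p_kq_l-p_lq_k}{w_{kl}},\qquad W_k=\mathbb E_{\mathbf x}\sum_{l\ne k}w_{kl},
$$
with $0/0=0$. Given $\mathbf x$, a comparison of $k$ and $l$ occurs with probability $w_{kl}$, and its response is then $k$ with probability $(1+u_{kl})/2$. Put $P_T=\sum_{k\in T}p_k$ and $\bar p_k=p_k/P_T$, taking $\bar{\boldsymbol p}=\boldsymbol q$ where $P_T=0$. Define
$$
\Lambda_r=\mathbb E_{\mathbf x}\{P_T\,\mathrm{KL}(\bar{\boldsymbol p}\,\|\,\boldsymbol q^r)\},\qquad \Delta_r=\mathbb E_{\mathbf x}\sum_{k<l}w_{kl}u_{kl}^2,\qquad \mathcal E_r=\mathbb E_{\mathbf x}\sum_{k<l}w_{kl}(\hat u_{kl}-u_{kl})^2 .
$$

*Step 1: deterministic inequalities.* We claim that
$$
H(\boldsymbol q^r)\le2\Pr(y\notin T)+2\Delta_r,\qquad \Lambda_r\le8L\Delta_r, \tag{A.7}
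$$
$$
\Big(\sum_k\sqrt{W_k}\Big)^2\le8S_T^2+4|T|\Delta_r, \tag{A.8}
$$
$$
\Lambda_{r+1}\le\Lambda_r-\Delta_r/4+\mathcal E_r/4+2/N. \tag{A.9}
$$

Let $\varrho=\sum_k\sqrt{\bar p_kq_k}\le1$. The inequality $(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$ and Lagrange's identity give
$$
\sum_{k<l}w_{kl}u_{kl}^2\ge P_T\sum_{k<l}\big(\sqrt{\bar p_kq_l}-\sqrt{\bar p_lq_k}\big)^2=P_T(1-\varrho^2)\ge P_T(1-\varrho).
$$
The integrand of $H(\boldsymbol q^r)$ is $2-2\sqrt{P_T}\varrho\le2(1-P_T)+2P_T(1-\varrho)$, which proves the first part of (A.7). For the second, use the elementary inequality
$$
t\ln t-t+1\le\{2+\ln\max(t,1)\}(\sqrt t-1)^2
$$
with $t=\bar p_k/q_k\le N|T|\le e^{2L}$. It gives $\mathrm{KL}(\bar{\boldsymbol p}\|\boldsymbol q)\le2(2+2L)(1-\varrho)\le8L(1-\varrho)$.

For (A.8), let $w_k=\sum_{l\ne k}w_{kl}$. Then
$$
w_k=P_T\{2\bar p_k(1-\bar p_k)+(q_k-\bar p_k)(1-2\bar p_k)\}\le2p_k(1-p_k)+P_T|\bar p_k-q_k| .
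$$
Moreover,
$$
P_T|\bar p_k-q_k|=\Big|\sum_{l\ne k}w_{kl}u_{kl}\Big|\le\frac{w_k}2+\frac12\sum_{l\ne k}w_{kl}u_{kl}^2 .
$$
Hence $W_k\le4G_k+\mathbb E_{\mathbf x}\sum_{l\ne k}w_{kl}u_{kl}^2$. The last terms sum to $2\Delta_r$. So $\sum_k\sqrt{W_k}\le2S_T+\sqrt{2|T|\Delta_r}$, and (A.8) follows.

For (A.9), put $v_k=\sum_lq_l\hat u_{kl}\in[-1,1]$. Antisymmetry and Jensen's inequality give
$$
\sum_kp_kv_k=\sum_{k<l}w_{kl}u_{kl}\hat u_{kl},\qquad\sum_kp_kv_k^2\le\sum_{k<l}w_{kl}\hat u_{kl}^2 .
$$
Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$
\sum_kp_k\ln(1+v_k/2)\ge\frac14\sum_{k<l}w_{kl}\{u_{kl}^2-(\hat u_{kl}-u_{kl})^2\}.
$$
Mixing with the uniform distribution in step (d) costs at most $-\ln(1-1/N)\le2/N$. This proves (A.9).

*Step 2: the allocation.* The time $\tau$ of the second success in Bernoulli trials with success probability $W>0$ has $\mathbb E\tau=2/W$ and $\mathbb E(\tau-1)^{-1}=W$. Therefore
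$$
W_k\,\mathbb E\tau_k\le2,\qquad\mathbb E\tau_k^{-1}\le W_k+1/B .
$$
If all $W_k$ vanish, step (b) retains nothing. Otherwise, given the $\tau_k$, its expected size is at most
$$
B\sum_k\frac{W_k}{b_k}\le n_0\frac{\sum_kW_k\tau_k^{1/2}}{\sum_k\tau_k^{-1/2}}\le n_0\frac{(\sum_kW_k\tau_k^{1/2})^2}{(\sum_kW_k^{1/2})^2}\le n_0\frac{\sum_kW_k^{3/2}\tau_k}{\sum_kW_k^{1/2}},
$$
by two applications of the Cauchy–Schwarz inequality. The right side has expectation at most $2n_0$. The algorithm thus retains at most $2m+R(4m+2n_0)\le n$ observations in expectation.

By Minkowski's inequality and $|T|\le n_0$,
$$
\mathbb E\sum_kb_k\le|T|+\frac B{n_0}\Big(\sum_k\sqrt{W_k}+\frac{|T|}{\sqrt B}\Big)^2\le3|T|+\frac{2B}{n_0}\Big(\sum_k\sqrt{W_k}\Big)^2. \tag{A.10}
$$

*Step 3: the weighted fit.* Condition also on the $b_k$, and write $u_{kl}^{\boldsymbol\beta}=2\sigma\{\eta_{kl}(\mathbf x,\boldsymbol\beta)\}-1$. Fix a nonempty $U\subset T$ and apply Lemma 1 to the second block as follows. Let $\zeta$ record $\mathbf x$, the unordered pair $\{y,\tilde y\}$ and whether the observation is retained. Let $\chi$ indicate a retained comparison with both categories in $U$, and let $o=1\{y<\tilde y\}$.

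Retention is symmetric in $y$ and $\tilde y$, so $\sigma_*=(1+u_{kl})/2$ on a retained comparison of $k<l$. Only $d|U|$ coefficients enter, and $2B^2+1\le N^2$. Denote the log-likelihood ratio by $\ell_U$, and put
$$
Z_U=\sup_{\boldsymbol\beta}\Big[\ell_U(\boldsymbol\beta)+\frac B{64}\sum_{k<l;\ k,l\in U}\frac{\mathbb E_{\mathbf x}\{w_{kl}(u_{kl}^{\boldsymbol\beta}-u_{kl})^2\}}{b_{kl}}\Big].
$$
Lemma 1 gives $\mathbb EZ_U\le8dL|U|$. Set $Z_\emptyset=0$.

Let $U_t=\{k:b_k>t\}$, so that $\int_0^\infty1\{k,l\in U_t\}\,dt=b_{kl}$. Up to a term free of $\boldsymbol\beta$, the objective in step (c) is $\ell=\int_0^\infty\ell_{U_t}\,dt$. Integrating the definition of $Z_{U_t}$ at $\hat{\boldsymbol\beta}$ gives
$$
\ell(\hat{\boldsymbol\beta})+\frac B{64}\mathcal E_r\le\int_0^\infty Z_{U_t}\,dt,\qquad\mathbb E\int_0^\infty Z_{U_t}\,dt\le8dL\sum_kb_k .
$$

For any fixed $\boldsymbol\beta$ we have $\ell(\hat{\boldsymbol\beta})\ge\ell(\boldsymbol\beta)-1$. The weights cancel the retention probabilities. With $\mathrm{kl}$ denoting the Bernoulli divergence,
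$$
-\frac{\mathbb E\ell(\boldsymbol\beta)}B=\mathbb E_{\mathbf x}\sum_{k<l}w_{kl}\,\mathrm{kl}\Big(\frac{1+u_{kl}}2\,\Big\|\,\frac{1+u_{kl}^{\boldsymbol\beta}}2\Big)\le\mathbb E_{\mathbf x}\mathrm{KL}\{\boldsymbol p(\mathbf x)\,\|\,\boldsymbol p(\mathbf x,\boldsymbol\beta)\}.
$$
The inequality is the chain rule for the laws $\boldsymbol p(\mathbf x)\otimes\boldsymbol q$ and $\boldsymbol p(\mathbf x,\boldsymbol\beta)\otimes\boldsymbol q$ of $(y,\tilde y)$, conditioning on the unordered pair. Taking the infimum over $\boldsymbol\beta$ yields
$$
\mathbb E\mathcal E_r\le64\mathcal A+\frac{CdL}B\sum_kb_k .
$$

Average over the first block, and apply (A.10) and (A.8):
$$
\mathbb E\mathcal E_r\le64\mathcal A+CdL^3\Big(\frac{|T|}N+\frac{S_T^2}n\Big)+\frac{CdL^3|T|}n\Delta_r .
$$
Here $C$ does not depend on $c_0$. Since $|T|\le2m$, the coefficient of $\Delta_r$ is at most $1/2$ for small $c_0$.

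*Step 4: iteration.* Condition only on $T$. By (A.9) and Step 3,
$$
\mathbb E\Lambda_{r+1}\le\mathbb E\Lambda_r-\tfrac18\mathbb E\Delta_r+\epsilon_T,\qquad \epsilon_T=C\Big\{\mathcal A+dL^3\Big(\frac{S_T^2}n+\frac{|T|}N\Big)\Big\}\ge\frac1N. \tag{A.11}
$$
By (A.7), $\mathbb E\Lambda_{r+1}\le\{1-1/(64L)\}\mathbb E\Lambda_r+\epsilon_T$. Since $\Lambda_1\le\ln|T|\le L$ and $R/2=64L^2$,
$$
\mathbb E\Lambda_{R/2+1}\le Le^{-L}+64L\epsilon_T\le65L\epsilon_T .
$$
Summing (A.11) over the last $R/2$ rounds shows that the average of $\mathbb E\Delta_r$ over these rounds is at most $17\epsilon_T$. Convexity of $H$ and (A.7) now give
$$
\mathbb E\{H(\hat{\boldsymbol p})\mid T\}\le2\sum_{k\notin T}f_k+34\epsilon_T. \tag{A.12}
$$

*Step 5: the set $T$.* Fix $J$ with $|J|\le m$, and put $t=\Pr(y\notin J)$. A category $k\in J$ with $f_k>0$ can be missing from $T$ in two ways. It may be absent from the first $N_0$ observations, which has probability $(1-f_k)^{N_0}\le1/(N_0f_k)$. Otherwise step (i) stopped early, and at least $m$ responses outside $J$ preceded the first response $k$. This has probability at most $\{t/(t+f_k)\}^m\le t/(mf_k)$. Hence
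$$
\mathbb E\sum_{k\notin T}f_k\le2t+|J|/N_0 .
$$
Also $\mathbb E|T|\le|J|+N_0t$. By the Cauchy–Schwarz inequality and $G_k\le f_k$, we have $S_T^2\le2S_J^2+4mt$. Substitute these three bounds in the expectation of (A.12), and use
$$
dL^3m/n\le c_0,\qquad dL^3N_0/N\le c_0,\qquad 1/N_0\le2dL^3/(c_0N).
$$
This gives (3). □
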